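# A Short Convergence Proof for Distributive Stochastic Learning in Delay-Aware OFDMA Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the almost-sure convergence theorem of Cui and Lau for learning per-user Q-factors and Lagrange multipliers (LMs) under a per-stage subband auction. Two small examples show that the theorem is false as printed. We prove it in corrected form, with the premises of the original argument stated as hypotheses. The proof uses no limiting differential equation and no general theorem on asynchronous or two-timescale stochastic approximation. One scalar recursion gives both boundedness and tracking of the Q-factors. The LMs converge because they cannot repeatedly leave and return to their limit point farthest from a dual optimum.

## I. Introduction

Delay-aware control of an OFDMA uplink must react to both channel state information (CSI) and queue state information (QSI). In [1], each mobile learns its own Q-factor and two LMs, and the base station auctions the subbands. The main result [1, Theorem 1] asserts that these quantities converge almost surely, that the limit solves a per-user fixed point equation, and that it meets the power and packet drop constraints. Related schemes appear in [2], [3].

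The argument in [1] invokes an asynchronous approximation theorem [4], a two-timescale theorem [5] and the ODE method. Its treatment of the LMs is close to [6], [7]. Completing this route raises three issues.

- **Boundedness of the Q-factors.** The noise grows with the iterates, so a stability proof is needed. For asynchronous average-cost learning this is substantial work [8].
- **Discontinuity of the Auction.** The drift of the LMs jumps when a winner changes. The general tools for this are differential inclusions with Markov noise [9], which give convergence to a set.
- **Unstated Premises.** Appendix B of [1] treats the sampled increment as unbiased and replaces the online update by a synchronous one. Appendix C treats the auction as a minimizer of the Lagrangian and ignores the cap on the LMs.

In this paper, we resolve the first two issues by direct arguments. The third requires a change of statement, since Section V refutes the printed theorem in two independent ways. **We therefore prove a corrected theorem.** It uses a fresh reference sample and states the remaining premises as Assumptions 2 and 3. Remark 3 lists every difference from [1]. The whole proof is in Appendices A–D.

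Several ingredients are borrowed. The norm in Lemma 1 is a variant of the construction of Chen, Chen, Si and Wang [10], and we prove the version we need. Subtracting averaged noise and rescaling go back to Tsitsiklis [11], and a running maximum serves as the scale in [12]. Stationary laws and their duality are standard for constrained MDPs [13], and occupation measures replace the ODE in [14]. Lemma 3 is related to the classical Fejér and upcrossing arguments, although we have not seen it in this form.

## II. System Models

### A. Channel, Queues and Actions

There are $K$ users and $N_F$ subbands. The CSI $\mathbf H=(\mathbf H_k)$ takes finitely many values and is i.i.d. over slots, users and subbands. User $k$ has queue length $Q_k\in\{0,\dots,N_Q\}$, and the system state is $\chi=(\mathbf H,\mathbf Q)$. An allocation $\mathbf s=(\mathbf s_k)$ gives each subband to one user.

We call $\varphi_k=(Q_k,\mathbf H_k,\mathbf s_k)$ a *pair* of user $k$. At a pair $i$, the user chooses a power vector $p$ from a compact set. Its next queue length has a law $\kappa_k(\cdot|i,p)$.

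Write $\omega=(\chi,\mathbf s,\mathbf p)$, and let $\mathcal F_t$ be the history up to and including the actions of slot $t$. Given $\mathcal F_t$, the law of $\mathbf Q(t+1)$ is a continuous function of $\omega_t$ with marginals $\kappa_k$, and $\mathbf H(t+1)$ is drawn independently.

In the general model of [1], the next queue length is
$$\min\{[Q_k-\text{bits sent}]^++A_k,\;N_Q\},\tag{1}$$
where the arrivals $A_k$ are i.i.d. Only the cheapest power vector for each whole number of bits is needed, so **the power sets are finite in that model**. Compact sets also cover the packet model of [1, Section V].

### B. Costs and Constraints

The delay cost is $d(\omega)=\sum_k\beta_kf(Q_k)$. The constraint vector $c(\omega)\in\mathbb R^{2K}$ has blocks
$$c_k=\Big(\sum_np_{k,n}-P_k,\;\;1[Q_k=N_Q]-P_k^d\Big).$$
For a function $V$ of the state, put
$$DV(\omega)=\mathbb E[V(\chi_{t+1})\mid\omega_t=\omega]-V(\chi).$$
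A probability law $\mu$ of $\omega$ is *stationary* if $\mu(DV)=0$ for all $V$. These laws are the steady states of stationary randomized policies. The power and drop constraints read $\mu(c)\le0$. The Lagrangian is
$$L(\mu,\gamma)=\mu(d)+\gamma\cdot\mu(c),\qquad\gamma\in\Gamma=[0,B]^{2K}.$$
Throughout, $|\cdot|$ is the Euclidean norm, $\mathrm{sp}(v)=\max v-\min v$, and $\mathbf e$ is the all-ones vector.

## III. Decentralized Learning and Auction

### A. Per-User Fixed Point Equation

We omit $k$ when discussing one user. The user predicts its next $(\mathbf H_k,\mathbf s_k)$ by a fixed law $\nu$. In [1], this law awards the user a subband when its gain is at least the largest of $K-1$ independent gains. Our analysis allows any $\nu$.

For a Q-factor $x$, indexed by pairs, define
$$W_x(Q)=\sum_{H,s}\nu(H,s)\,x(Q,H,s),\qquad P(j|i,p)=\kappa(Q_j|i,p)\,\nu(H_j,s_j),$$
$$T_i(\gamma,x)=\min_p\Big[g(\gamma,i,p)+\sum_jP(j|i,p)\,x(j)\Big],\tag{2}$$
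where $g=\beta_kf(Q_k)+\gamma^k\cdot c_k$. With a reference pair $r$, the fixed point equation of [1] is
$$h(\gamma,x):=T(\gamma,x)-x-\big(T_r(\gamma,x)-x(r)\big)\mathbf e=0.\tag{3}$$
The map $h$ is Lipschitz in $(\gamma,x)$, and its $r$-th coordinate vanishes.

### B. Per-Stage Auction

In slot $t$, the base station chooses $\mathbf s$ to minimize $\sum_kx^k_t(Q_k,\mathbf H_k,\mathbf s_k)$. Each user then transmits with a minimizer of (2) at its current pair. Ties are broken arbitrarily.

### C. Primal-Dual Learning Algorithm

Let $p_t(i)$ attain $T_i(\gamma_t,x_t)$. Let $Q'_t(i)$ be $\mathcal F_{t+1}$-measurable, with law $\kappa(\cdot|i,p_t(i))$ given $\mathcal F_t$. Samples for different pairs may be dependent. Put $Z_t(i)=g(\gamma_t,i,p_t(i))+W_{x_t}(Q'_t(i))$. The updates are
$$x_{t+1}(i)=x_t(i)+\alpha_t(i)\big[Z_t(i)-x_t(i)-Z_t(r)+x_t(r)\big],\tag{4}$$
$$\gamma_{t+1}=\Pi_\Gamma\big(\gamma_t+b_t\,c(\omega_t)\big),\tag{5}$$
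where $\Pi_\Gamma$ is the projection onto $\Gamma$. The stepsizes $\alpha_t(i)\ge0$ are $\mathcal F_t$-measurable. The deterministic stepsizes $b_t\geq0$ satisfy
$$\sum b_t=\infty,\qquad\sum b_t^2<\infty,\qquad\sum|b_{t+1}-b_t|<\infty.\tag{6}$$

The coordinate $x_t(r)$ never changes, and adding a constant to $x_t$ affects neither the increments nor the auction. We therefore work in $X=\{x:x(r)=0\}$.

Two schedules occur in [1]. Both use a sequence $\epsilon_t$ with $\sum\epsilon_t=\infty$, $\sum\epsilon_t^2<\infty$ and $b_t=o(\epsilon_t)$.

- **Synchronous:** $\alpha_t(i)=\epsilon_t$. This is the schedule analyzed in [1, Appendix B].
- **Online:** $\alpha_t(i)=\epsilon_{l(i,t)}1[\varphi(t)=i]$, where $l(i,t)$ counts the visits to $i$ through slot $t$.

The printed online rule differs from (4) in one respect. In place of $Q'_t(r)$, it reuses the transition seen at the last visit to $r$. Fresh samples need no extra signaling, because the mobile can insert its observed arrival into (1) for any pair, as in the virtual experience method of [15].

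## IV. Convergence Analysis

**Assumption 1 (Accessibility).** Each user has a pair $o$ that is accessible from every pair under $P(\cdot|i,p(i))$, for every power rule $i\mapsto p(i)$.

**Assumption 2 (Common Clock).** Each user has an adapted sequence $a_t\in[0,1]$ such that, almost surely, $\sum a_t=\infty$, $\sum a_t^2<\infty$, $\alpha_t=O(a_t)$, $b_t=o(a_t)$ and $v_t\to0$, where
$$v_0=0,\qquad v_{t+1}=(1-a_t)v_t+\alpha_t-a_t\mathbf e.$$

**Remark 1 (Scope of Assumptions 1 and 2).** The matrix condition of [1, Lemma 2], applied to each power rule, gives Assumption 1 with $o=r$. For the $\nu$ of [1], Assumption 1 is also automatic if $K\ge2$, the gain is not constant and the arrival rates are positive. Indeed, a user may then be predicted to have the worst gains and lose every subband until its buffer fills.

Assumption 2 expresses the premise of [1] that the schedule is a time-scaled synchronous one. It always holds for the synchronous schedule, with $a_t=\min(\epsilon_t,1)$. It holds for the online schedule if $\epsilon_n=1/n$ and every pair has a positive limiting frequency. In that case $a_t=1/(t+1)$ gives $v_n(i)=n^{-1}\sum_{t<n}\big((t+1)\alpha_t(i)-1\big)\to0$. Some such premise is needed, since an unvisited pair is never updated.

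**Lemma 1 (One-Step Contraction).** Under Assumption 1, there are a norm $\|\cdot\|$ on $X$ and $\eta>0$ such that
$$\|x+ah(\gamma,x)-x'-ah(\gamma,x')\|\le(1-\eta a)\|x-x'\|\tag{7}$$
for all $x,x'\in X$, $\gamma\in\Gamma$ and $a\in[0,\frac12]$. Equation (3) has a unique solution $x^*(\gamma)\in X$, and $x^*$ is Lipschitz.

*Proof:* See Appendix A.

**Lemma 2 (Tracking on the Fast Timescale).** Under Assumptions 1 and 2, $x_t-x^*(\gamma_t)\to0$ almost surely for every user.

*Proof:* See Appendix B.

Let $\mathcal A(\gamma)$ be the compact set of all $\omega$ that the auction can produce with LMs $\gamma$ and Q-factors $x^{*k}(\gamma)$. Let $\mathcal S(\gamma)$ be the set of stationary laws carried by $\mathcal A(\gamma)$. This set is compact. It is nonempty because any fixed tie-breaking rule defines a finite Markov chain.

**Lemma 3 (Farthest Limit Point on the Slow Timescale).** Under Assumptions 1 and 2, the following holds almost surely. Let $z\in\Gamma$, and let $y$ be a limit point of $(\gamma_t)$ at maximal distance from $z$. Then
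$$\Delta:=\min_{\mu\in\mathcal S(y)}(z-y)\cdot\mu(c)\le0.$$
If $\Delta=0$ and the power sets are finite, then $\gamma_t\to y$.

*Proof:* See Appendix C.

The three lemmas assume nothing about the quality of the auction. That enters only through the next premise.

**Assumption 3 (Lagrangian Minimization).** There is a set $\mathcal C$ of stationary laws, containing every $\mathcal S(\gamma)$, such that $G(\gamma)=\inf_{\mu\in\mathcal C}L(\mu,\gamma)$ satisfies:

(a) $L(\mu,\gamma)=G(\gamma)$ for all $\gamma\in\Gamma$ and $\mu\in\mathcal S(\gamma)$;

(b) no maximizer of $G$ on $\Gamma$ has a coordinate equal to $B$.

**Remark 2 (Scope of Assumption 3).** Appendix C of [1] asserts that the allocation policy does not move with $\gamma$, and that the power policy minimizes the Lagrangian for that allocation. This is (a), with $\mathcal C$ the laws using that allocation. Condition (a) also holds when the per-user approximation is exact, and in particular when $K=1$ (Appendix E). For $K\ge2$ it is a real restriction.

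Condition (b) holds if some $\mu\in\mathcal C$ has $\mu(c)\le-\sigma\mathbf e$ with $\sigma>0$, and $B>\mathrm{sp}(d)/\sigma$. A maximizer $z$ then satisfies $\min d\le G(0)\le G(z)\le\max d-\sigma\sum_jz_j$.

**Theorem 1 (Almost-Sure Convergence of Per-User Learning).** Let Assumptions 1–3 hold. If the power sets are not finite, suppose also that $G$ has a unique maximizer on $\Gamma$. Then, almost surely and for any initial values:

1. $(x^k_t,\gamma^k_t)\to(x^k_\infty,\gamma^k_\infty)$ for every $k$;
2. each limit solves the fixed point equation (3);
3. the limiting auction has a steady state $\mu\in\mathcal S(\gamma_\infty)$ that meets all power and packet drop constraints.

*Proof:* See Appendix D.

**Remark 3 (Comparison with the Printed Theorem).** Besides the fresh reference sample and Assumptions 2 and 3, there are three differences.

- The last condition in (6) is added. Every nonincreasing stepsize sequence satisfies it.
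- Uniqueness of the maximizer is required for infinite power sets. It is not required in model (1), for which [1] states its theorem.
- The law $\mu$ may randomize among tied actions. If there are no ties and the limiting policy is unichain, $\mu$ is the steady state of that deterministic policy.

Without Assumption 3, we can still obtain an averaged form of the constraints.

**Corollary 1 (Constraints Without Lagrangian Minimization).** Let Assumptions 1 and 2 hold, and let $\nu$ come from best-CSI allocation with equal gains resolved by a fair lottery. Suppose that each user's chain $P$ has, under some power rule, a steady state meeting both of its constraints with slack $\sigma>0$. If $B>\mathrm{sp}(d)/\sigma$, then almost surely, in each coordinate,
$$\limsup_{n\to\infty}\frac{\sum_{t<n}b_t\,c(\omega_t)}{\sum_{t<n}b_t}\le0.$$

*Proof:* See Appendix E.

## V. Counterexamples and Discussions

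Both examples use model (1), one subband, a constant channel gain and $f(Q)=Q$. The law $\nu$ of [1] then always predicts $s=1$. Some power level empties the buffer, and each budget $P_k$ exceeds every level. The LMs start at zero, so the power LMs remain zero. The reference pair is $(Q,s)=(N_Q,1)$. It is reached in one step with probability bounded below, so the matrix condition of [1] holds with $m=1$.

### A. Bias of the Reused Reference Sample

Take $K=N_Q=\beta_1=P^d_1=1$, Bernoulli$(\frac12)$ arrivals, $\epsilon_n=1/(n+2)$ and $Q(0)=1$. The drop LM also remains zero. Only the pairs with $s=1$ matter, and we write their Q-factors as $x(1)=0$ and $x(0)=-q$. Equation (3) becomes $1+\min(-q/2,0)=q/2$, whose only solution is $q=1$.

Run the printed online rule from $q=1$. While $q>0$, the user always empties its buffer, so $Q(t+1)=A(t)$. Whenever $Q(t)=0$, the last visit to the reference pair was necessarily followed by an empty queue. The reused sample is therefore always $0$, and the $n$-th update of $q$ is
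$$q'=q+\epsilon_n\big[1-(1+A)q\big].$$
This keeps $q$ in $(0,1]$, and
$$\mathbb E\big[(q'-\tfrac23)^2\,\big|\,q\big]\le(1-3\epsilon_n)(q-\tfrac23)^2+\epsilon_n^2.$$
By Fact 1 below, $q\to\frac23$ almost surely. The printed rule thus converges to a point that violates (3).

### B. Violation of Feasible Constraints by the Auction

Take $K=N_Q=3$ and $\xi=10^{-4}$.

- Users 1 and 2 have $\beta_k=1$ and $P^d_k=10^{-3}$. Their arrivals equal $3$ with probability $\xi$, and are otherwise equally likely to be $0$ or $1$.
- User 3 has $\beta_3=2$ and $P^d_3=1$. Its arrivals equal $3$ with probability $\xi$, and $1$ otherwise.

The constraints are feasible. If the longer of queues 1 and 2 is always emptied, either can be full only when one of them received a batch of size $3$ in the last two slots. This has probability at most $4\xi<10^{-3}$.

Now fix any drop LMs $\underline\gamma^k\ge0$. Substitution shows that the solution of (3) has $W(Q)=\beta_kQ+\underline\gamma^k1[Q=3]+\text{const}$. The auction serves the user with the largest gain
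$$x(Q,0)-x(Q,1)=\mathbb E\big[W(\min\{Q+A,3\})-W(A)\big].$$
For users 1 and 2 at $Q=1$, this gain is $1-\xi$. For user 3, whose queue is never empty after the first slot, it is at least $2(1-\xi)$. Hence user 3 wins whenever $(Q_1,Q_2)=(1,1)$, whatever the drop LMs.

From any state, suitable arrivals in $\{0,1\}^2$ fill buffer 1 or 2 within three slots. If one of them holds at least two bits after service, one arrival suffices. Otherwise the arrivals can produce $(1,1)$, then $(2,2)$, and then fill a buffer that was not served. This has probability at least $((1-\xi)/2)^6>1/65$.

In every steady state, the two drop probabilities therefore sum to more than $1/195>2\cdot10^{-3}$. Conclusions 2 and 3 of Theorem 1 are incompatible here, for every $B$ and every way of learning the Q-factors. Assumption 3 cannot simply be deleted.

## VI. Summary

The convergence theorem of [1] fails as printed, but it has a short proof once the reference sample is refreshed and its premises are stated. Tracking of the Q-factors needs no optimality property of the auction. With finite power sets, convergence of the LMs needs neither a differentiable dual function nor a unique dual optimum. We do not know whether the LMs always converge without Assumption 3. Section V-B shows that a limit need not then be feasible.

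## Appendix

Besides the convergence of $L^2$-bounded martingales and Banach's fixed point theorem, we use two classical facts.

**Fact 1** (a case of [16]). Let $U_t,a_t,\zeta_t\ge0$ be adapted, with $\mathbb E[U_{t+1}|\mathcal F_t]\le(1-a_t)U_t+\zeta_t$. If $\sum a_t=\infty$ and $\sum\zeta_t<\infty$ almost surely, then $U_t\to0$ almost surely.

**Fact 2** (minimax [17] and linear programming duality). Let $\phi,\psi_1,\dots,\psi_m$ be continuous on a compact metric space $A$. Suppose some probability law on $A$ has $\mu(\psi_j)=0$ for all $j$. The minimum of $\mu(\phi)$ over such laws equals $\sup_{\lambda\in\mathbb R^m}\min_A(\phi+\sum_j\lambda_j\psi_j)$. The supremum is attained if $A$ is finite.

### Appendix A: Proof of Lemma 1

List the $m$ pairs, starting with $o$, so that each later pair moves to an earlier one with positive probability under every power. The list can be completed: otherwise every unlisted pair would have a power avoiding all listed pairs, contrary to Assumption 1. By compactness, these probabilities are at least some $\delta\in(0,1]$.

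Let $\mathcal M$ consist of the matrices $(I+R)/2$, where row $i$ of $R$ is a convex combination of rows $P(\cdot|i,p)$. In any product of $m$ such matrices, all entries of column $o$ are at least $\delta'=(\delta/2)^m$. The product therefore contracts the span by the factor $1-\delta'$. Define
$$\|v\|=\sum_{n\ge0}\;\sup_{M_1,\dots,M_n\in\mathcal M}\mathrm{sp}(M_n\cdots M_1v).$$
Then $\mathrm{sp}(v)\le\|v\|\le(m/\delta')\,\mathrm{sp}(v)$, so this seminorm ignores constants and is a norm on $X$. Shifting the sum gives
$$\|Mv\|\le\|v\|-\mathrm{sp}(v)\le(1-\delta'/m)\|v\|\qquad(M\in\mathcal M).$$

Put $v=x-x'$. The difference $T_i(\gamma,x)-T_i(\gamma,x')$ lies between the values of $\sum_jP(j|i,p)v(j)$ at the two minimizing powers. Hence $T(\gamma,x)-T(\gamma,x')=Rv$ with $M=(I+R)/2\in\mathcal M$. Up to a constant, the vector on the left of (7) is $(1-2a)v+2aMv$. This proves (7) with $\eta=2\delta'/m$.

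For $a=\frac12$, Banach's theorem gives the unique zero $x^*(\gamma)$. Inequality (7) also gives
$$\eta\|x^*(\gamma)-x^*(\gamma')\|\le\|h(\gamma,x^*(\gamma'))-h(\gamma',x^*(\gamma'))\|=O(|\gamma-\gamma'|).\qquad\blacksquare$$

### Appendix B: Proof of Lemma 2

Products of vectors are taken coordinatewise. Let $N_t=1+\max_{s\le t}\|x_s\|$ and $h_t=h(\gamma_t,x_t)$. Update (4) reads
$$x_{t+1}=x_t+\alpha_t(h_t+m_t),$$
where $m_t\in X$, $\mathbb E[m_t|\mathcal F_t]=0$, and $|h_t|+|m_t|\le CN_t$ for a constant $C$.

Define $w_0=0$ and $w_{t+1}=(1-a_t)w_t+\alpha_tm_t$. Since $N_{t+1}\ge N_t$,
$$\mathbb E\Big[\frac{|w_{t+1}|^2}{N_{t+1}^2}\,\Big|\,\mathcal F_t\Big]\le(1-a_t)\frac{|w_t|^2}{N_t^2}+C^2|\alpha_t|^2.$$
By Fact 1, $w_t=o(N_t)$ almost surely. The rest of the argument is pathwise.

Put $u_t=w_t+v_th_t=o(N_t)$ and $\hat x_t=x_t-u_t\in X$. Subtracting the recursions gives
$$\hat x_{t+1}=\hat x_t+a_t(h_t+u_t)-v_{t+1}(h_{t+1}-h_t).$$
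Since $h$ is Lipschitz, $h_{t+1}-h_t=O(a_tN_t)$ and $h_t=h(\gamma_t,\hat x_t)+o(N_t)$. Thus
$$\hat x_{t+1}=\hat x_t+a_th(\gamma_t,\hat x_t)+o(a_tN_t).$$
Also $x^*(\gamma_{t+1})-x^*(\gamma_t)=O(b_t)=o(a_t)$. By (7), the relative error $E_t=\|\hat x_t-x^*(\gamma_t)\|/N_t$ satisfies
$$E_{t+1}\le(1-\eta a_t)E_t+o(a_t).$$
As $\sum a_t=\infty$, we get $E_t\to0$, and so $x_t-x^*(\gamma_t)=o(N_t)$.

Since $x^*$ is bounded on $\Gamma$, there is a path-dependent $C'$ with $\|x_t\|\le C'+N_t/2$ for all $t$. Taking maxima gives $N_t\le2(1+C')$. The error $o(N_t)$ therefore tends to zero. $\blacksquare$

### Appendix C: Proof of Lemma 3

Almost surely,
$$\sum_tb_t\,DV(\omega_t)\ \text{ converges for every }V.\tag{8}$$
Indeed, $DV(\omega_t)$ is a bounded martingale difference plus $V(\chi_{t+1})-V(\chi_t)$. By (6), the first part gives an $L^2$-bounded martingale, and the second converges after summation by parts. It suffices to treat a finite basis of functions $V$.

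Fix a path on which (8) and Lemma 2 hold. Limits of minimizers are minimizers, so Lemma 2 gives
$$t_n\to\infty,\ \ \gamma_{t_n}\to y\quad\Longrightarrow\quad\mathrm{dist}(\omega_{t_n},\mathcal A(y))\to0.\tag{9}$$

Suppose that $\Delta>0$, or that $\Delta=0$ and the power sets are finite. It suffices to deduce that $\gamma_t\to y$ and $\Delta=0$. In either case, Fact 2 supplies $V$ with
$$(z-y)\cdot c+DV\ge\Delta/2$$
on a neighborhood of $\mathcal A(y)$. For all small $\rho>0$, (9) puts $\omega_t$ in this neighborhood whenever $t$ is large and $|\gamma_t-y|\le\rho$.

For such $\rho$ and $t$, the projection in (5) can raise coordinate $j$ only if $y_j=0$, and can lower it only if $y_j=B$. Neither correction decreases the inner product with $z-y$. Hence, for large $t$ with $|\gamma_t-y|\le\rho$,
$$(z-y)\cdot(\gamma_{t+1}-\gamma_t)\ge b_t\Delta/2-b_t\,DV(\omega_t).\tag{10}$$

If $\gamma_t\not\to y$, take $\rho$ so small that $|\gamma_t-y|>\rho$ infinitely often. Choose $t_n\to\infty$ with $\gamma_{t_n}\to y$, and let $s_n\le t_n$ be the last time of entry into the ball of radius $\rho$ about $y$. Then $s_n\to\infty$. The increments vanish, so along a subsequence $\gamma_{s_n}\to y'$ with $|y'-y|=\rho$. Summing (10) over $s_n\le t<t_n$ and using (8) gives $(z-y)\cdot(y-y')\ge0$. Therefore
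$$|z-y'|^2\ge|z-y|^2+\rho^2,$$
which contradicts the choice of $y$.

So $\gamma_t\to y$, and (10) holds for all large $t$. Summing it and using $\sum b_t=\infty$ forces $\Delta=0$. $\blacksquare$

### Appendix D: Proof of Theorem 1

The function $G$ is Lipschitz because $c$ is bounded. Let $z$ maximize it on $\Gamma$, and let $y$ be a limit point of $(\gamma_t)$ farthest from $z$. For every $\mu\in\mathcal S(y)$, Assumption 3(a) gives
$$(z-y)\cdot\mu(c)=L(\mu,z)-L(\mu,y)\ge G(z)-G(y)\ge0.$$
By Lemma 3, $\Delta=0$, and so $y$ maximizes $G$. With finite power sets, Lemma 3 gives $\gamma_t\to y$. With a unique maximizer, $y=z$, so every limit point equals $z$. In both cases Lemmas 1 and 2 give $x^k_t\to x^{*k}(y)$. This proves conclusions 1 and 2.

Let $\mu$ be a weak limit point of the empirical laws $\sum_{t<n}b_t\delta_{\omega_t}/\sum_{t<n}b_t$. It is stationary by (8) and carried by $\mathcal A(y)$ by (9). By Assumption 3(b), the cap $B$ is eventually inactive, so $b_tc(\omega_t)\le\gamma_{t+1}-\gamma_t$ for large $t$. The sums $\sum_{t<n}b_tc(\omega_t)$ are thus bounded above, and $\mu(c)\le0$. $\blacksquare$

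### Appendix E: Exact Approximation and Proof of Corollary 1

Fix $\gamma$. Write $x^k=x^{*k}(\gamma)$, $W^k=W_{x^k}$, $\theta^k=T^k_r(\gamma,x^k)$ and $\theta(\gamma)=\sum_k\theta^k$. The error of the per-user approximation is
$$\mathcal E_\gamma(\mathbf Q)=\mathbb E_{\mathbf H}\min_{\mathbf s}\sum_kx^k(Q_k,\mathbf H_k,\mathbf s_k)-\sum_kW^k(Q_k).$$
By (3),
$$g_k+\mathbb E[W^k(Q_k')\mid\omega]\ge\theta^k+x^k(\varphi_k),\tag{11}$$
where $Q_k'$ is the next queue length. Equality holds on $\mathcal A(\gamma)$. Under a stationary law, $\mathbf H$ has its given distribution and is independent of $\mathbf Q$. Summing (11) over $k$ and integrating therefore gives
$$L(\mu,\gamma)\ge\theta(\gamma)+\mu(\mathcal E_\gamma),\quad\text{with equality for }\mu\in\mathcal S(\gamma).\tag{12}$$
If the approximation is exact, meaning $\mathcal E_\gamma\equiv0$ for all $\gamma$, then (12) is Assumption 3(a) with $\mathcal C$ the set of all stationary laws. This is the case for $K=1$, where only one allocation exists.

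In Corollary 1, the laws $\nu$ are the marginals of a feasible random allocation, so $\mathcal E_\gamma\le0$. Integrating (11) against the assumed per-user steady states gives $\theta(\gamma)\le\max d-\sigma|\gamma|$. Lemma 3 with $z=0$ yields a limit point $y$ of maximal norm and $\mu\in\mathcal S(y)$ with $y\cdot\mu(c)\ge0$. By (12),
$$\min d\le L(\mu,y)\le\theta(y)\le\max d-\sigma|y|.$$
Thus $\limsup|\gamma_t|<B$, and the cap is eventually inactive. As in Appendix D, the sums $\sum_{t<n}b_tc(\omega_t)$ are bounded above, which proves the corollary. $\blacksquare$
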